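# Changing Tastes Can Make Collaborative Filtering Easier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for online collaborative filtering deteriorate as users change their preferences more often. We show that when items cannot be recommended twice, such changes can make the problem easier. Define the *load* of a schedule of changes as the sum, over user-types, of the longest total time that any one user spends in that type. For independent random tastes, every algorithm has total regret at least half the load, on every schedule. We give an algorithm that matches this up to a constant factor without knowing the schedule. It pays an additive term that is essentially quadratic in the number of changes per user, and we prove that this term is necessary up to logarithmic factors. As a consequence, $V$ changes per user can divide the optimal regret by order $V+1$. Moreover, $N$ users who redraw their types about $\sqrt T$ times in $T$ rounds can be served well with nearly $N\sqrt T$ types, while static users support only about $N$.

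## 1 Introduction

An online collaborative filtering (CF) algorithm recommends one item to each user in each round, and never shows a user the same item twice. Because items are used up, the algorithm can never stop exploring. With $N$ static users of $K\le N$ types, the optimal regret per user over a long horizon $T$ is of order $KT/N$ [4].

Huleihel, Pal and Shayevitz [9] let users change type. They bound the regret in terms of the maximum number $V_1$ and the average number $V_2$ of changes per user, and interpret the added terms as a price of non-stationarity. The question of this paper is about the sign of that price: *can a population with changing tastes be easier to serve than a static one, and by how much?*

It can, because a user who stays briefly in a type needs only a short supply of likable items, and the next visitor can reuse that supply. The difficulty is to recognize the next visitor. A user cannot answer the same questionnaire twice, and the users who once shared her taste may have moved on.

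**Main Contributions.** We identify a single statistic of the schedule, its load $H$, that governs the regret.

- Our algorithm has regret $O(H/N)+\tilde O\big((1+V_1)(1+V_2)\big)$ on every schedule (Theorem 1). The ratings are noisy, the change times are unknown, the number of types is unrestricted, and types may vanish and return.
- The first term is optimal for every individual schedule, even among algorithms that are told the schedule (Theorem 2).
- The product $V_1V_2$ is necessary for any algorithm that attains the first term. Its factor $V_1$ saturates at $\sqrt T$, in both the upper and the lower bound (Theorem 3).

Corollaries 1 and 2 then show that change can reduce the optimal regret by a factor of order $K$, and can increase the number of types that a population supports by a factor of nearly $\sqrt T$.

**Related Work.** The latent source model and its similarity test come from Bresler, Chen and Shah [3]. Bresler and Karzand [4] proved the static upper bound $O(\log N+KT/N)$ and a lower bound of order $KT/N$. Our Theorem 2 applies their first-exposure argument to a general schedule. Later work treats item structure [1, 10] and adversarial arrivals [13], with static preferences. The closest work on changing preferences is [9], whose guarantee worsens with $V_1$ and $V_2$ and requires every type to hold a fraction $\nu$ of the users at all times.

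Reusing data when a regime returns is studied for experts [2], multitask learning [7], clustered and latent bandits [8, 11], and recently in [6]. Zhang, Zhu and Xie [14] show that even a little non-stationarity increases satisficing regret in bandits. These models have no restriction on repeats, which is the source of both effects found here. To our knowledge, no earlier guarantee for changing users falls below the static lower bound.

Our algorithm borrows two classical devices. The first is intersecting rows and columns, as in quorum systems [12]. The second is a random-walk rule for discarding candidates, as in the search for a biased coin [5].

## 2 Model and Learning Problem

**Static Model.** We use the noisy rating model of [4]. There are $N\ge2$ users, $K$ types, and an unlimited catalog. Item $i$ is *likable* for type $k$ if $s_{ki}=1$ and *unlikable* if $s_{ki}=-1$. The columns $(s_{ki})_{k\in[K]}$ are i.i.d. across items, with an unknown law. If user $u$ is recommended item $i$ while of type $k$, she returns
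$$R_{ui}=s_{ki}z_{ui}.$$
Here the $z_{ui}$ are independent signs with $\mathbb P[z_{ui}=1]=\frac12+\Delta$, and $\Delta\in(0,\frac12]$. No item may be recommended twice to the same user.

**User Variations.** As in [9], user $u$ has type $\mathcal T_u(t)$ in round $t\in[T]$. This *schedule* is arbitrary, fixed in advance, and independent of the signs and the noise. Let $c_u$ be the number of changes of user $u$, and let $T_{u,k}$ be the number of rounds she spends in type $k$. Set
$$V_1=\max_u c_u,\qquad V_2=\frac1N\sum_u c_u,\qquad H=\sum_{k}\max_u T_{u,k}.$$
We call $H$ the *load*. It satisfies $T\le H\le\min(K,N)\,T$. It equals $KT$ exactly when every type has a permanent member.

**Learning Problem and Regret.** A recommendation is a *miss* if the item is unlikable for the user's current type. We study
$$\mathsf{regret}(T)=\frac1N\,\mathbb E[\text{total number of misses}],$$
which is $T$ minus the reward defined in [9].

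## 3 Algorithms and Theoretical Guarantees

Our algorithm, RELAY, takes as input $N,T,\Delta$, a separation parameter $\gamma\in(0,1]$, and an integer $V\ge1$. For a sufficiently large absolute constant $C$, put
$$\lambda=\ln\frac{8NT}{\gamma},\quad b=\Big\lceil\frac{\ln(8/\gamma)}{2\Delta}\Big\rceil,\quad n=\Big\lceil\frac{C\lambda}{\Delta^2}\Big\rceil,\quad \varepsilon=\frac{\gamma}{8n},\quad h=\Big\lceil\frac{C\lambda}{\varepsilon^2}\Big\rceil,$$
$$G=\Big\lceil\frac{400nV}{\gamma}\Big\rceil,\quad W=G\lceil\log_2 2T\rceil,\quad d=\lceil\log_2N\rceil,\quad B=ndWh,\quad \ell_j=2^{\lfloor (j-1)/G\rfloor}B.$$
The notation $\tilde O$ hides factors polynomial in $\log(NT)$, $1/\Delta$ and $1/\gamma$. Thus $B=\tilde O(V)$.

Each user's time is divided into *tests*, which explore, and *deliveries*, which exploit. Different users are not synchronized.

**Comparing users across time.** Reserve $d$ arrays of size $W\times W$, whose cells are disjoint *blocks* of $h$ items. The $j$th *line* of user $u$ takes row $j$ of array $r$ if the $r$th bit of $u-1$ is zero, and column $j$ otherwise, for each $r\in[d]$. A line has $B/n$ items. The lines of one user are disjoint, while any two lines of different users share a block. For each such pair we fix one shared block.

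A user's $j$th test contains her $j$th line. Two finished tests of different users are *linked* if their ratings on the shared block have inner product at least $4\Delta^2(1-\gamma/8)h$. A *class* is a connected component of the resulting graph on finished tests. A user's class is the class of her latest finished test.

**Lists.** All other items are handled in *lists*. A test *opens* a list by taking $h$ unused items, each with score $b$. This test, and hence its class, *owns* the list. Later tests may borrow the list and vote on it, and the list is *ready* after $n$ votes. A list is *new to* $u$ if it has appeared in none of her tests or deliveries. Empty lists are discarded.

**Procedure 1: RELAY.** At the start of each round, process in index order the users who are not in the middle of a test or delivery.

1. Suppose $u$ has finished a test, has raised no alarm since her latest test, and her class owns a ready list that is new to her. Then *deliver* that list: recommend its $m$ remaining items in random order. Raise an alarm at the end if their ratings sum to less than $2\Delta m-\Delta\gamma h/2$.
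2. Otherwise, start her next TEST.

At the end of each round, call UPDATE.

**Procedure 2: TEST** (the $j$th test of user $u$).

1. Collect lists, one at a time, until their total current size is at least $\ell_j$. Whenever possible, *borrow* a list that is owned by $u$'s class, is not ready, is new to $u$, and is in no running test. When there is none, open a list.
2. Recommend the items of these lists and of $u$'s $j$th line, all together in uniformly random order.

**Procedure 3: UPDATE.**

1. Add the links of all tests that just finished, and update the classes.
2. Each such test *votes* on every list that it borrowed and whose owner is now in its class. A vote adds each item's rating to its score, and deletes the items whose score reaches zero.

Since $\ell_W\ge T$, no user runs out of lines. No item is ever repeated, and the algorithm runs in polynomial time.

**Theoretical performance guarantee.** We make two assumptions on the law of an item.

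- **A1. Likable items.** $\mathbb P[s_{ki}=1]\ge\gamma$ for every $k$.
- **A2. Separation.** $\mathbb P[s_{ki}=1,\ s_{li}=-1]\ge\gamma$ for all $k\ne l$.

When all types like the same fraction of the items, A2 is the usual incoherence condition. Compared with [9], we require a common noise level and identical preferences within a type, but no lower bound on the size of a type.

**Example 1.** If the signs are i.i.d. and equal $1$ with probability $\mu$, the assumptions hold with $\gamma=\mu(1-\mu)$. These are the examples of [9] with all coordinates shared within a type. We call the case $\mu=1/2$ *independent tastes*. All our lower bounds use this case, and hold for every $\Delta$.

**Theorem 1.** *Assume A1–A2. For every schedule and every $V\ge\min(1+V_1,\sqrt T)$, RELAY satisfies*
$$\mathsf{regret}(T)\le \frac{C'\ln(8/\gamma)}{\gamma\Delta^2}\left(\frac HN+B\,(1+V_2)\right),$$
*where $C'$ is an absolute constant and $B=\tilde O(V)$.*

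If $V_1$ is known, as in [9], the second term is $\tilde O\big(\min(1+V_1,\sqrt T)(1+V_2)\big)$. The choice $V=\lceil\sqrt T\rceil$ needs no knowledge of the schedule. The theorem also holds for a finite catalog of at least $T^2+4NT$ items, used in random order, with A1–A2 read as fractions of the catalog.

**Theorem 2.** *For independent tastes and every schedule, every algorithm has $\mathsf{regret}(T)\ge H/(2N)$, even if it is given the schedule.*

For fixed $\Delta$, the optimal regret of a schedule under independent tastes is therefore $\Theta(H/N)$ whenever $H/N$ exceeds $(1+V_1)(1+V_2)$ by a polylogarithmic factor. The next result shows that the second term is needed.

**Theorem 3.** *Let $\alpha\ge1$, let $v_1$ be an integer with $1\le v_2\le v_1\le Nv_2$, and suppose $m:=\min(v_1,\lfloor\sqrt T\rfloor)\ge16\alpha$. Suppose an algorithm has $\mathsf{regret}(T)\le\alpha H/N+\Phi$ for independent tastes, for every $K$ and every schedule with $V_1\le v_1$ and $V_2\le v_2$. Then*
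$$\Phi\ge\frac{m\min(v_2,m)}{512\,\alpha}-\frac{2\alpha T}{N}.$$

The subtracted term is at most $2\alpha H/N$, since $H\ge T$. So for constant or polylogarithmic $\alpha$, and $v_2\ge1$, the additive term in Theorem 1 is optimal up to logarithmic factors until it reaches the trivial bound $T$. In particular, the two measures of variation introduced in [9] enter through their product.

We now answer the question of the introduction.

**Corollary 1 (change can divide the regret).** *Fix $\Delta$ and assume independent tastes. Split the users into $K$ equal groups and the horizon into $S\le K$ equal seasons. In season $r$, let group $a$ have type $a+r \bmod K$. If $KT/N\ge S^3\,\mathrm{polylog}(NT)$, then the optimal regret is*
$$\Theta\Big(\frac{KT}{NS}\Big),$$
*and RELAY with $V=S$ attains it.*

*Proof.* Here $H=KT/S$ and $V_1=V_2=S-1$. Apply Theorems 1 and 2. ∎

In this example every type holds exactly a fraction $1/K$ of the users in every round, just as in the static case $S=1$. Yet $K-1$ changes per user reduce the optimal regret from order $KT/N$ to order $T/N$, the cost of a single type.

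**Corollary 2 (change supports more types).** *Assume independent tastes and $T=SL$. Let each user independently draw a uniform type in each of $S$ seasons of length $L$. Put $K^*=N\min(S,T/S)$. Averaged over the schedule, the optimal regret satisfies*
$$\frac12\Big(1-\frac{K^*}{K}\Big)\le\frac{\mathsf{regret}(T)}{T}\le\tilde O\left(\frac1N+\frac1L+\sqrt{\frac K{K^*}}\right).$$

Suppose $N$ and $L$ are larger than polylogarithmic. Then almost every recommendation can be likable when $K$ is below $K^*$ by a polylogarithmic factor. When $K\gg K^*$, no algorithm does asymptotically better than random recommendations. The threshold equals $N$ for static users, rises to $N\sqrt T$ at $S=\sqrt T$, and then falls. For $N\ll K\ll K^*$, a user almost never shares her current type with anyone, so nearly all collaboration is with other users' past tastes.

The main obstacle in proving Theorem 1 is that a user may change type during a test. Short tests use up her lines, while long tests let a single change waste many rounds. Doubling the length only once every $G$ tests resolves this. It needs just $\tilde O(V)$ lines, and each change wastes only $O(B)$ rounds plus an $O(1/G)$ fraction of her total testing time. Appendix A proves Theorem 1, and Appendix B proves the remaining results.

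## 4 Conclusion and Outlook

Without repeats, a type costs as much as its most frequent visitor consumes, so turnover lowers the cost of exploration. Against this stands the cost of recognizing returning tastes, which is essentially quadratic in the number of changes in the worst case.

Some questions remain. Theorem 3 uses many types that are usually absent, and we have not determined the best additive term when $K$ is small or all types are always present. We also do not know whether the bound $\tilde O(V_1V_2)$ is attainable without knowing $V_1$. Finally, our linking rule uses the common noise level to reject mixtures of types, so item-dependent noise would need a different rule.

## Appendix A: Proof of Theorem 1

We may assume $B\le T$, since otherwise the bound is trivial. Then every test that starts has $\ell_j\le T$. Indeed, if $\ell_j>B$, the user has already finished $G\ge2$ tests of length at least $\ell_j/2$. The lists of a test hold fewer than $2\ell_j$ items, and the whole test holds at most $3\ell_j$. So the lists use at most $4NT$ items in total, and the arrays use at most $T^2$.

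For tests and deliveries that run past the horizon, freeze all types after round $T$. Only the at most $NT$ types that occur in the schedule are considered.

**Lemma 1.** *Suppose a user rates a set of items in uniformly random order, over a set of rounds in which she has type $k$ a fraction $w_k$ of the time. Fix the signs, a subset $Q$ of at most $h$ of these items, and $a\in[-1,1]^Q$. With probability at least $1-2e^{-\varepsilon^2h/64}$,*
$$\Big|\sum_{i\in Q}a_iR_{ui}-2\Delta\sum_kw_k\sum_{i\in Q}a_is_{ki}\Big|\le\varepsilon h. \tag{1}$$

*Proof.* The subtracted quantity is the mean. Expose the positions of the items of $Q$ one at a time, and then their noise variables. Exchanging two positions changes at most two terms of the sum. The Doob martingale therefore has at most $2h$ increments, each at most $4$ in absolute value. Apply Azuma's inequality. ∎

### A.1 The Good Event

A test has *dominant type* $k$ if its user has type $k$ in at least $7/8$ of its rounds. It is *pure* if her type is constant during it. The *label* of a list is the dominant type of its owner, if there is one. A vote is *valid* if the list has a label and this label is the dominant type of the voting test.

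We expose the randomness in the following order.

- First expose all signs.
- When a test starts, expose the positions and noise of its line items.
- When a test finishes, and after it is decided which lists it votes on, expose the positions and noise of its list items.
- When a delivery starts, expose its order and noise.

The third step is legitimate because the algorithm makes no earlier use of those ratings. At that moment the list items are uniformly ordered over the rounds not used by the line, which are at least half of the rounds of the test. If the test has dominant type $k$, other types occupy at most a quarter of those rounds. Hence, in a valid vote on a list with label $k$, each remaining item satisfies
$$s_{ki}\,\mathbb E[R_{ui}\mid\text{past}]\ge2\Delta\big(1-2\cdot\tfrac14\big)=\Delta. \tag{2}$$

Let $\mathcal G$ be the event that the following three statements hold.

**(G1)** For all $k\ne l$, each block and each newly opened list has at least $\gamma h/2$ items with $s_{ki}=1$ and $s_{li}=-1$. For each $k$, it has at least $\gamma h/2$ items with $s_{ki}=1$.

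**(G2)** Inequality (1) holds in each of these cases:

- for each block of each test, with $a$ equal to the sign vector of any type, or to the ratings of that block in any test started earlier;
- for each delivery, with $a\equiv1$;
- for each valid vote, with the two coefficient vectors used in the proof of Lemma 3.

**(G3)** If an item is unlikable for the label of its list and receives $n$ valid votes, then its ratings in those votes sum to at most $-b$.

Each instance of (G1) fails with probability at most $e^{-\gamma^2h/2}$, by Hoeffding's inequality. This is the only use of the law of the items. It also holds for sampling without replacement, which gives the finite-catalog version. In (G2), each coefficient vector is determined by earlier exposures, so Lemma 1 applies conditionally. Each instance of (G3) fails with probability at most $e^{-n\Delta^2/8}$, by (2), the Azuma–Hoeffding inequality, and $b\le n\Delta/2$.

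There are $(NT)^{O(1)}$ instances in total, so $\mathbb P[\mathcal G]\ge1-1/T$ when $C$ is large. The complement of $\mathcal G$ contributes at most $1$ to the regret. The rest of the proof is deterministic on $\mathcal G$.

### A.2 Classes and Lists

**Lemma 2.** *Two finished pure tests of the same type, by different users, are linked. In a class with at least two tests, all tests have the same dominant type.*

*Proof.* Take two tests of different users, with type fractions $w,w'$ and ratings $R,R'$ on their shared block $Q$. Let the first be the one that started earlier. Put $\rho_{kl}=h^{-1}\sum_{i\in Q}s_{ki}s_{li}$. Apply (G2) to the second test with $a=R$, and to the first with $a=s_l$ for each $l$. This gives
$$\Big|\frac{\langle R,R'\rangle}{h}-4\Delta^2\sum_{k,l}w_kw'_l\rho_{kl}\Big|\le2\varepsilon\le4\Delta^2\cdot\frac\gamma8 .$$
For pure tests of the same type the double sum is $1$, so they are linked.

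Conversely, a link forces the double sum to be at least $1-\gamma/4$. By (G1), $\rho_{kl}\le1-2\gamma$ for $k\neq l$, so $\sum_kw_kw'_k\ge7/8$. Both tests therefore have a dominant type. If these types differed, the last sum would be at most $1/4$. The claim about classes follows along paths of links. ∎

Put $q=\gamma h/4$.

**Lemma 3.** *Every list always has at least $q$ items. A list that has received a vote has a label $k$, and the following hold.*

1. *Its votes, taken together, contain at most $(b+1)h/\Delta$ ratings of items unlikable for $k$.*
2. *Once it is ready, all its items are likable for $k$.*
3. *A completed delivery of it to a user of constant type $l$ raises an alarm if and only if $l\ne k$.*

*Proof.* A list without votes has $h$ items. By Lemma 2, all votes are valid. Let $x_i$ be the score of item $i$, frozen at zero after deletion. Over the original $h$ items, define
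$$X=\sum_{i:\,s_{ki}=-1}x_i,\qquad Y=\sum_{i:\,s_{ki}=1}e^{-2\Delta x_i}.$$
Given the past, the values of $X$ and $Y$ after a vote are affine functions of its ratings, with coefficients in $[-1,1]$. These are the two coefficient vectors in (G2).

By (2) and (G2), a vote that includes $r$ unlikable items decreases $X$ by at least $\Delta r-\varepsilon h$. Since $X$ starts at most at $bh$, stays nonnegative, and $n\varepsilon\le1$, statement 1 follows. Statement 2 follows from (G3).

For a remaining likable item, (2) gives
$$\mathbb E[e^{-2\Delta R_{ui}}\mid\text{past}]\le\cosh2\Delta-\Delta\sinh2\Delta\le1,$$
where the last step is equivalent to $\tanh\Delta\le\Delta$. So each vote increases $Y$ by at most $\varepsilon h$, and at all times
$$Y\le he^{-2\Delta b}+n\varepsilon h\le\gamma h/4.$$
Each deleted likable item contributes $1$ to $Y$. By (G1), the list therefore keeps at least $q$ items. For each $l\ne k$, it also keeps at least $q$ items that are unlikable for $l$.

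A delivery of $m$ items thus has mean rating sum $2\Delta m$ under type $k$, and at most $2\Delta m-\Delta\gamma h$ under type $l\ne k$. Since $\varepsilon<\Delta\gamma/2$, statement 3 follows from (G2). ∎

### A.3 Regret Due to Variations

Call a test *regular of type $k$* if it is not the user's first test, it finishes by round $T$, and she has type $k$ from the start of her previous test to the end of this one. All other tests are *irregular*. Each change affects at most two tests, so user $u$ has at most $2(1+c_u)$ irregular tests.

Call a delivery *foreign* if the user's type is not constantly equal to the label of the list. At most $c_u$ deliveries to $u$ contain a change. Any other foreign delivery raises an alarm or reaches the horizon, so at most one follows each test. By Lemma 2, the label is the dominant type of that test. Hence a change occurs between the start of that test and the start of the delivery. These intervals are disjoint, so $u$ has at most $2c_u$ foreign deliveries in total.

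Call $\ell_j$ the *nominal length* of a $j$th test. Let $A_u$ be the sum, and $\ell_u^*$ the maximum, of the nominal lengths of the tests started by $u$. Define
$$A=\sum_uA_u,\qquad Z=\sum_u(1+c_u)\ell_u^*,\qquad Z_0=N(1+V_2)B.$$
The irregular tests have total nominal length at most $2Z$. Counting with multiplicity, they contain at most $4Z$ list items and at most $4Z/q$ lists. There are at most $2Z/h$ foreign deliveries. Moreover,
$$Z\le Z_0+\frac{2VA}{G}. \tag{3}$$
To see this, suppose first that $V\ge\sqrt T$. Then $GB\ge G^2\ge T$, so no nominal length exceeds $B$ and $Z=Z_0$. Otherwise $1+c_u\le V$ for all $u$. If $\ell_u^*>B$, then $u$ has had $G$ tests of nominal length $\ell_u^*/2$. So $\ell_u^*\le B+2A_u/G$ for every $u$, which gives (3).

### A.4 Regret Due to Exploration

**Lemma 4.** *The total number $F$ of lists satisfies $qF\le H+12Z$.*

*Proof.* A *$k$-list* is a list opened by a regular test of type $k$. Fix a type $k$ for which there is one. Consider the last regular test of type $k$ that opens a list, just after it has collected its lists, and let $u$ be its user. All $k$-lists exist at this moment.

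We claim that each $k$-list is in a running test or appeared in an earlier test or delivery of $u$. Suppose some $k$-list does neither. Its owner is then a finished pure test of type $k$ by another user. By Lemma 2, the owner is linked to $u$'s previous test, so her class owns the list. By Lemma 3, she has raised no alarm since that previous test. If the list were ready, she would have started a delivery instead of a test. If it were not ready, she would have borrowed it before opening a list. This proves the claim.

We count three groups of $k$-lists, and sum each count over $k$.

*Lists in a running test.* The user $v$ of such a test holds type $k$ at some time. Indeed, either she opened the list, or her previous test is in the owner's class and so has dominant type $k$. Her running test contains at most $2\ell_v^*/q$ lists, and she holds at most $1+c_v$ types overall. The sum over $k$ is at most $2Z/q$.

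*Lists that $u$ met earlier in a regular test or a non-foreign delivery.* By Lemma 2, she had type $k$ throughout that test or delivery. Each such list used at least $q$ of her rounds, so there are at most $T_{u,k}/q$ of them. The sum over $k$ is at most $H/q$.

*Lists that $u$ met earlier in an irregular test or a foreign delivery.* The sets of $k$-lists for different $k$ are disjoint, so the sum over $k$ is at most $4Z/q+2Z/h\le6Z/q$.

Finally, irregular tests open at most $4Z/q$ lists. Adding the four bounds proves the lemma. ∎

**Lemma 5.** *Each list appears in at most $n+2$ regular tests, and causes at most $2bh/\Delta$ misses in them.*

*Proof.* By Lemma 2, all regular tests that borrow a given list have the same type, namely its label. They belong to different users and run one after another. Let $x$ be the first of them, and let $y$ be a later one. Both $y$ and its user's previous test are linked to $x$. That previous test is in the owner's class, so $y$ votes.

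Thus at most two regular tests contain the list without voting on it: its owner and $x$. At most $n$ tests vote. By Lemma 3, the number of misses is at most $2h+(b+1)h/\Delta\le2bh/\Delta$, using $\Delta\le1/2$ and $b\ge2$. ∎

### A.5 Collecting Terms

The nominal length of a test is at most $h$ times its number of lists. Lemmas 4 and 5 give
$$hF\le\frac4\gamma(H+12Z),\qquad A\le2Z+(n+2)hF\le\frac n\gamma(8H+98Z).$$
Substituting into (3) and using $G\ge400nV/\gamma$, we get $Z\le Z_0+H/25+Z/2$. Hence
$$Z\le2Z_0+H/12 .$$

Non-foreign deliveries contain no misses, by Lemma 3. Each line has $B/n\le\ell_j/n$ items, so the lines cause at most $A/n$ misses. The lists of irregular tests cause at most $4Z$, and foreign deliveries cause at most $2Z$. With Lemma 5, the total number of misses on $\mathcal G$ is at most
$$\frac An+6Z+\frac{2b}{\Delta}hF=O\Big(\frac{b}{\gamma\Delta}\Big)(H+Z_0).$$
Divide by $N$, use $b\le\ln(8/\gamma)/\Delta$, and add $1$ for the complement of $\mathcal G$. This proves Theorem 1. ∎

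## Appendix B: Proofs of the Remaining Results

### B.1 Proof of Theorem 2

Call a pair $(k,i)$ *exposed* once item $i$ is recommended to a user of type $k$. At the start of the first round in which this happens, $s_{ki}$ is a fair sign independent of the history. Charge the pair to one such recommendation in that round, which is a miss with conditional probability $1/2$. Different pairs are charged to different recommendations.

Since no user sees an item twice, at least $\max_uT_{u,k}$ pairs are exposed for each type $k$. The expected number of misses is therefore at least $H/2$. ∎

### B.2 The Cost of Recognizing a Type

**Lemma 6.** *Consider independent tastes and a random schedule in which user $u$ has a constant type $\kappa$ during a fixed interval of $L$ rounds. Condition on all other entries of the schedule up to the end of the interval. Suppose that $\kappa$ is then uniform on a set $\mathcal K$, and that in those other entries at most $N'$ users hold types from $\mathcal K$. Then in each round of the interval, any algorithm gives $u$ a miss with probability at least*
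$$\frac12\Big(1-\frac{N'L}{|\mathcal K|}\Big).$$

*Proof.* Stop the process at the end of the interval. Let a *transcript* record all recommendations, their ratings, and their true signs. Let $\mathbb P_k$ be its law when $\kappa=k$. Let $\mathbb P_*$ be its law when $u$ instead has, during the interval, an extra type with its own independent signs.

Let $I$ be the set of $L$ items shown to $u$ in the interval. Let $E_k$ be the event that no item of $I$ is shown, at any time in the transcript, to another user while that user has type $k$. On $E_k$, the signs that $u$ meets in the interval occur nowhere else in the transcript. So each transcript in $E_k$ has the same probability under $\mathbb P_k$ and $\mathbb P_*$.

Each user rates each item at most once. Hence, for any transcript, $E_k$ fails for at most $N'L$ types $k\in\mathcal K$. If $D$ is the event that $u$ has a miss in a given round of the interval, then
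$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\mathbb P_k[D]\ \ge\ \frac1{|\mathcal K|}\sum_{k\in\mathcal K}\mathbb P_*[D\cap E_k]\ \ge\ \Big(1-\frac{N'L}{|\mathcal K|}\Big)\mathbb P_*[D].$$
Finally, $\mathbb P_*[D]=1/2$. ∎

### B.3 Proof of Theorem 3

Set
$$N'=\min\big(N,\lfloor Nv_2/m\rfloor\big),\qquad L=\Big\lfloor\frac m{16\alpha}\Big\rfloor.$$
Both are positive. They satisfy $N'm\ge N\min(v_2,m)/2$, $L\ge m/(32\alpha)$, and $mL\le T$.

Use one default type and $m+2N'L$ other types. Designate $N'$ users as mobile. Each of them starts with $m$ seasons of length $L$. In each season, independently of the other users, she draws a uniform non-default type that she has not held before. After these seasons she takes the default type. The remaining users always have the default type.

Every such schedule has $V_1\le m\le v_1$ and $V_2\le N'm/N\le v_2$. Its load satisfies
$$H\le T+(m+2N'L)L\le2T+2N'L^2.$$
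Lemma 6 applies to each season of each mobile user, with $|\mathcal K|\ge2N'L$. So the expected total number of misses is at least $N'mL/4$. Averaging the assumed guarantee over the schedule gives
$$N\Phi\ \ge\ \frac{N'mL}4-2\alpha N'L^2-2\alpha T\ \ge\ \frac{N'mL}{8}-2\alpha T\ \ge\ \frac{Nm\min(v_2,m)}{512\,\alpha}-2\alpha T.$$
Dividing by $N$ proves the theorem. ∎

### B.4 Proof of Corollary 2

*Lower bound.* Lemma 6 with $\mathcal K=[K]$ and $N'=N$ gives $\mathsf{regret}(T)\ge\frac T2(1-NL/K)$. Also, each of the $NS$ type draws differs from all the others with probability at least $1-NS/K$, and each distinct type adds at least $L$ to the load. So $\mathbb EH\ge NT(1-NS/K)$, and Theorem 2 gives $\mathsf{regret}(T)\ge\frac T2(1-NS/K)$. The larger of the two bounds is the stated one.

*Upper bound.* We may assume $K\le K^*$. Let
$$r=\min\Big(S,\big\lceil\sqrt{KL/N}\,\big\rceil\Big).$$
Restart RELAY on unused items every $r$ seasons, with horizon $rL$ and $V=r$. There are at most $2S/r$ runs. The last may be cut short, which cannot increase its regret.

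Within a run, the number $J_{u,k}$ of seasons that $u$ spends in type $k$ is binomial with parameters $r$ and $1/K$. By Jensen's inequality,
$$\mathbb E\max_uJ_{u,k}\le\ln\big(N\,\mathbb Ee^{J_{1,k}}\big)\le\ln N+\frac{2r}K .$$
The expected load of a run is therefore at most $KL\ln N+2rL$. Theorem 1 yields
$$\frac{\mathsf{regret}(T)}T\le\tilde O\Big(\frac1N+\frac K{Nr}+\frac rL\Big).$$
By the choice of $r$, and since $K\le K^*$,
$$\frac rL\le\frac1L+\sqrt{\frac K{K^*}},\qquad \frac K{Nr}\le\max\Big(\frac K{NS},\sqrt{\frac K{NL}}\Big)\le\sqrt{\frac K{K^*}} .$$
This proves the upper bound. ∎
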